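\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\G}{\mathcal{G}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\mm}[1]{\mathcal{M}\llbracket #1\rrbracket}
\newcommand{\hh}[1]{\mathcal{H}\llbracket #1\rrbracket}
\newcommand{\lift}[1]{\ulcorner #1\urcorner}
\newcommand{\Rel}{\mathsf{Rel}}
\newcommand{\step}{\rightsquigarrow}
\newcommand{\all}[1]{\langle #1\rangle}
\newcommand{\dv}{{\uparrow}}
\newcommand{\cv}{{\downarrow}}

\title{A Short Proof that Recursion Scheme Equivalence Reduces\\
to Coinductive Higher-order Constrained Horn Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jochems encoded deterministic higher-order recursion schemes (HoRS) as higher-order constrained Horn clauses (HoCHC) over finite and infinite trees. His correctness theorem says that if a scheme generates a tree without divergent nodes, then the greatest monotone model of its encoding singles out that tree. After divergence is eliminated, this reduces HoRS equivalence to coinductive HoCHC. We derive both steps from one short lemma about the encoding over an arbitrary algebra. Over trees, the lemma gives correctness. Over a two-element algebra, it gives a finite test for divergence, which replaces the logical reflection theorem when combined with a construction of Haddad. Only the fixpoint theorems of Knaster--Tarski and Kleene are used without proof.
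\end{abstract}

\section{Introduction}

Higher-order constrained Horn clauses (HoCHC) were introduced by Cathcart Burn, Ong and Ramsay~\cite{BOR} as a logic for verifying functional programs. Jochems~\cite{J} gave them a coinductive reading and used it to describe the trees generated by higher-order recursion schemes (HoRS). His encoding turns each nonterminal into a predicate with one extra argument, which holds the result. For instance, up to $\beta\eta$-conversion, the scheme on the left becomes the logic program on the right:
\begin{align*}
S&=F\,\mathsf a & R_S&=\lambda r.\,R_F\,(\lambda y\,r'.\,\mathsf a\,y=r')\,r\\
F&=\lambda\varphi.\,\varphi\,(F\,\varphi) &
R_F&=\lambda\varphi\,r.\,\exists r_1.\,\varphi\,r_1\,r\wedge R_F\,\varphi\,r_1 .
\end{align*}
The scheme generates the infinite tree $\mathsf a^\omega$, and in the greatest model $R_S$ holds of this tree alone.

The main result of~\cite{J}, its Theorem~3.6, says that the same happens for every HoRS whose tree has no divergent ($\bot$-labelled) node. Its Theorem~4.1 deduces that equivalence of arbitrary HoRS is decidable if the resulting HoCHC problems are semi-decidable.

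The only earlier proof we know is Jochems's. It compares the ascending approximants of the scheme with the descending approximants of the program. This takes an auxiliary sort frame, maps in both directions between the two semantics, two logical relations with a nested induction each, and a passage to the limit. Divergence is removed separately, by the reflection theorem for the modal $\mu$-calculus~\cite{BCOS}.

\paragraph{Contributions.}
We prove both theorems, for the same encoding and the same schemes, without approximating the greatest model over trees. Two observations suffice (Lemma~\ref{lem:key}). Because the model is a fixpoint, rewriting a term can only enlarge its set of results, so every result extends the generated tree. Because it is the greatest fixpoint, it contains the input--output behaviour of closed terms, so the generated tree is a result.

The lemma holds over any algebra. Over a two-element algebra, the encoding therefore decides divergence, and this is enough to remove divergence by a finite case split.

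Two of our devices are borrowed. The behaviour of closed terms is defined as in Aehlig's canonical semantics~\cite{A}, and the case split is Haddad's~\cite{H}. We prove everything we need about both.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:enc} recalls the encoding and proves it correct. Section~\ref{sec:eq} eliminates divergence and gives the reduction. Section~\ref{sec:rel} discusses related work. We define generated trees by rewriting, and Appendix~\ref{app} gives the standard check that this agrees with the denotational definition in~\cite{J}.

\section{Preliminaries}\label{sec:prelim}

Fix a finite ranked alphabet $\Sigma$ of \emph{terminals}. An \emph{algebra} is a nonempty set $A$ with an operation $f_A:A^k\to A$ for each $f\in\Sigma$ of arity $k$.

The \emph{tree algebra} consists of all finite and infinite trees over $\Sigma$ and an extra leaf symbol $\bot$, with the terminals acting as constructors. It is the designated model of Maher's theory of trees~\cite{M}, the background theory in~\cite{J}. We write $s\sqsubseteq t$ if every terminal-labelled node of $s$ is a node of $t$ with the same label. Trees without $\bot$, called \emph{$\bot$-free}, are maximal in this order.

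\subsection{Higher-order constrained Horn clauses}

\paragraph{Syntax.}
Let $\iota$ be the sort of individuals and $o$ that of truth values. The \emph{relational sorts} are $\rho::=o\mid\iota\to\rho\mid\rho\to\rho$. \emph{Goal terms} are the well-sorted terms of relational sort built from relational variables and first-order constraints by $\wedge$, $\vee$, $\exists$, abstraction, and application to goal terms or first-order terms. Our constraints are equations and disequations over $\Sigma$. A \emph{logic program} $P$ consists of one definition $R=P(R)$ for each of finitely many relational variables, where $P(R)$ is a goal term over those variables.

\paragraph{Semantics.}
In the \emph{monotone interpretation} over an algebra $A$, the poset $\mm\iota$ is $A$ with the discrete order, $\mm o$ is $\{0<1\}$, and an arrow sort denotes the monotone functions, ordered pointwise. Each $\mm\rho$ is a complete lattice with pointwise joins. A goal term $G$ has its usual meaning $\mm G(\beta)$, which is monotone in the valuation $\beta$.

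The \emph{models} of $P$ are the fixpoints of the monotone operator $T$ given by $T(\beta)(R)=\mm{P(R)}(\beta)$. By the Knaster--Tarski theorem there is a greatest model $\gamma$, and $\beta\le T(\beta)$ implies $\beta\le\gamma$.

\paragraph{Coinductive decision problem.}
A problem consists of a program and a goal term of sort $o$. It is \emph{solvable} if some model of the program satisfies the goal. By monotonicity, this happens exactly when $\gamma$ does.

\subsection{Higher-order recursion schemes}

HoRS sorts are built from $\iota$ and $\to$. A terminal of arity $k$ has sort $\iota^k\to\iota$. A (deterministic) HoRS $\G$ has finitely many sorted \emph{nonterminals}, including a start symbol $S:\iota$, and one rule
\[
F=\lambda x_1\dots x_n.\,e_F
\]
for each nonterminal $F$. Here $e_F:\iota$ is a \emph{term}, that is, a well-sorted applicative combination of terminals, nonterminals and variables, and its variables are among $\bar x=x_1,\dots,x_n$. A term is \emph{closed} if it has no variables and \emph{ground} if it has sort $\iota$.

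A closed ground term has the form $f\,\bar u$ or $F\,\bar u$. In the second case it takes the step
\[
F\,\bar u\step e_F[\bar u/\bar x].
\]
A closed ground term $e$ \emph{converges} if $e\step^* f\,u_1\dots u_k$ for some terminal $f$, and \emph{diverges} otherwise. Its tree $\sem e$ is defined level by level: it is $f\,\sem{u_1}\dots\sem{u_k}$ in the first case and $\bot$ in the second. The scheme generates $\sem\G:=\sem S$. Two schemes are \emph{equivalent} if they generate the same tree.

\section{Encoding HoRS as HoCHC logic programs}\label{sec:enc}

We recall the encoding of~\cite[Section~3]{J}. Sorts are translated by
\[
\Rel^-(\iota)=\iota,\qquad \Rel^+(\iota)=\iota\to o,\qquad
\Rel^\pm(\tau\to\sigma)=\Rel^-(\tau)\to\Rel^+(\sigma).
\]
A nonterminal $F:\sigma$ gives a relational variable $R_F:\Rel^+(\sigma)$. A variable $x:\sigma$ gives a variable of sort $\Rel^-(\sigma)$, which we also call $x$. For terminals, nonterminals and variables put
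\[
f'=\lambda\bar y\,r.\,(f\,\bar y=r),\qquad F'=R_F,\qquad
x'=\begin{cases}\lambda r.\,(x=r)&\text{if }x:\iota,\\ x&\text{otherwise.}\end{cases}
\]
The \emph{relational lift} of a term with head symbol $z$ is
\[
\lift{z\,e_1\dots e_l}=\lambda\bar y\,r.\ \exists\bar r.\
z'\,d_1\dots d_l\,\bar y\,r\ \wedge\bigwedge_{e_i\text{ ground}}\lift{e_i}\,r_i .
\]
Here $\bar y$ supplies the missing arguments of $z$. If $e_i$ is ground, then $d_i$ is a fresh variable $r_i$, and $\bar r$ lists these variables. Otherwise $d_i=\lift{e_i}$. (We omit the unused quantifiers and trivial conjuncts of~\cite{J}.) The program $P_\G$ has the definition $R_F=\lambda\bar x.\,\lift{e_F}$ for each $F$.

\subsection{Correctness}

The second sentence of the following theorem is Theorem~3.6 of~\cite{J}.

\begin{theorem}[Correctness]\label{thm:correct}
Let $\G$ be a HoRS and $\gamma$ the greatest model of $P_\G$ over the tree algebra; then $\sem\G$ is the $\sqsubseteq$-least tree $t$ with $\gamma(R_S)\,t=1$. In particular, if $\sem\G$ is $\bot$-free, then $\gamma(R_S)\,t=1$ if and only if $t=\sem\G$.
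\end{theorem}

We first restate the meaning of the lift compositionally, and then compare it with rewriting. For both steps, $A$ is any algebra and $\gamma$ is the greatest model of $P_\G$ over $A$.

Write $M_\sigma=\mm{\Rel^+(\sigma)}$, and regard $M_\iota$ as the powerset of $A$. Identifying $a\in A$ with $\{a\}$ makes $\mm{\Rel^-(\sigma)}$ a subposet of $M_\sigma$. We call its elements \emph{values} and reserve the letter $w$ for them. Thus the values of sort $\iota$ are the singletons, and at any other sort every element is a value. For $p\in M_{\tau\to\sigma}$ and $q\in M_\tau$ define
\[
p\cdot q=\bigvee\{p\,w\mid w\le q\}.
\]
This operation is monotone in both arguments, and $p\cdot w=p\,w$ for a value $w$. Since joins are pointwise,
\begin{equation}\label{eq:app}
p\cdot\bar q:=(\cdots(p\cdot q_1)\cdots)\cdot q_l=\bigvee\{p\,\bar w\mid w_i\le q_i\text{ for all }i\}.
\end{equation}

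An \emph{environment} $\theta=(\beta,\bar q)$ consists of a valuation $\beta$ of the $R_F$ and an element $q_i\in M_{\sigma_i}$, not necessarily a value, for each variable $x_i:\sigma_i$ in scope. For a term $e:\sigma$ define $|e|_\theta\in M_\sigma$ by
\[
|f|_\theta\,\bar a=\{f_A(\bar a)\},\qquad |F|_\theta=\beta(R_F),\qquad
|x_i|_\theta=q_i,\qquad |e\,u|_\theta=|e|_\theta\cdot|u|_\theta .
\]
This is monotone in $\theta$. For closed $e$ we abbreviate $|e|_\gamma$ to $|e|$. By compositionality, for any term $c$ and closed terms $\bar u$,
\begin{equation}\label{eq:subst}
|c[\bar u/\bar x]|=|c|_{\gamma,|\bar u|},\qquad\text{where }|\bar u|=(|u_1|,\dots,|u_n|).
\end{equation}

\begin{lemma}\label{lem:T}
For all valuations $\beta$ and values $\bar w$, we have $T(\beta)(R_F)\,\bar w=|e_F|_{\beta,\bar w}$.
\end{lemma}
\begin{proof}
Let $\theta=(\beta,\bar w)$. We show $\mm{\lift e}(\theta)=|e|_\theta$ by induction on $e=z\,e_1\dots e_l$. The head $z'$ denotes $|z|_\theta$. So $\lift e$ denotes the join of all $|z|_\theta\,w'_1\dots w'_l$ in which $w'_i$ is a singleton contained in $|e_i|_\theta$ if $e_i$ is ground, and $w'_i=|e_i|_\theta$ otherwise. By monotonicity, allowing all $w'_i\le|e_i|_\theta$ in the second case does not change the join. By~\eqref{eq:app} the join is $|e|_\theta$.
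\end{proof}

Call a map $v$ from closed ground terms to $A$ an \emph{evaluation} if $v(e)=v(e')$ whenever $e\step e'$, and $v(f\,u_1\dots u_k)=f_A(v(u_1),\dots,v(u_k))$ for every terminal $f$.

\begin{lemma}[Key lemma]\label{lem:key}
Let $e$ be a closed ground term.
\begin{enumerate}
\item[\textup{(a)}] If $e\step^* f\,u_1\dots u_k$, then $|e|\subseteq\{f_A(a_1,\dots,a_k)\mid a_i\in|u_i|\text{ for all }i\}$.
\item[\textup{(b)}] If $v$ is an evaluation, then $v(e)\in|e|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The set on the right is $|f\,u_1\dots u_k|$, so it suffices to show that a step can only enlarge $|e|$. Using in turn \eqref{eq:app}, Lemma~\ref{lem:T} with $\gamma=T(\gamma)$, monotonicity and~\eqref{eq:subst}, we get
\[
|F\,\bar u|=\bigcup_{\bar w\le|\bar u|}\gamma(R_F)\,\bar w
=\bigcup_{\bar w\le|\bar u|}|e_F|_{\gamma,\bar w}
\subseteq|e_F|_{\gamma,|\bar u|}=|e_F[\bar u/\bar x]|.
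\]

(b) For closed $s:\sigma=\sigma_1\to\dots\to\sigma_n\to\iota$, define $g(s)\in M_\sigma$ by induction on $\sigma$:
\[
g(s)\,w_1\dots w_n=\{\,v(s\,u_1\dots u_n)\mid u_i:\sigma_i\text{ closed and }g(u_i)\le w_i\text{ for all }i\,\}.
\]
The right side is monotone in $\bar w$, as required. For ground $s$ it is $\{v(s)\}$, so $g(s)$ is always a value. We have
\[
g(f)\le|f|\qquad\text{and}\qquad g(s\,u)\le g(s)\,g(u)=g(s)\cdot g(u).
\]
The first inequality holds because $v$ commutes with $f$. The second follows by taking $u_1=u$ in the definition of $g(s)$.

Put $\beta(R_F)=g(F)$. By these inequalities and induction on a term $c$,
\begin{equation}\label{eq:g}
g(c[\bar u/\bar x])\le|c|_{\beta,\bar w}
\qquad\text{whenever the $u_i$ are closed and }g(u_i)\le w_i .
\end{equation}
Every element of $\beta(R_F)\,\bar w$ has the form $v(F\,\bar u)$ for such terms $\bar u$. By~\eqref{eq:g} and Lemma~\ref{lem:T},
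\[
v(F\,\bar u)=v(e_F[\bar u/\bar x])\in|e_F|_{\beta,\bar w}=T(\beta)(R_F)\,\bar w .
\]
Hence $\beta\le T(\beta)$, and so $\beta\le\gamma$. Taking $c=e$ in~\eqref{eq:g} gives $v(e)\in|e|_\beta\subseteq|e|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
Over the tree algebra, $e\mapsto\sem e$ is an evaluation. So $\sem\G\in|S|=\gamma(R_S)$ by~(b).

It remains to see that $t\in|e|$ implies $\sem e\sqsubseteq t$ for every closed ground $e$. If $e$ diverges, then $\sem e=\bot$. If $e\step^* f\,u_1\dots u_k$, then $\sem e=f\,\sem{u_1}\dots\sem{u_k}$, and (a) gives $t=f\,t_1\dots t_k$ with $t_i\in|u_i|$. By induction on the depth of a node, for all $e$ and $t$ at once, every terminal-labelled node of $\sem e$ therefore has the same label in $t$.

The second sentence of the theorem follows because $\bot$-free trees are maximal.
\end{proof}

\section{HoRS equivalence problem}\label{sec:eq}

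To compare arbitrary schemes we must first make divergence visible. For example, the encoding of the rule $S=S$ accepts every tree.

\subsection{Computing the $\bot$-free transform}

Let $\mathsf b$ be a fresh unary terminal. The \emph{conversion} of a tree replaces each $\bot$ by $\mathsf b^\omega$. Conversion is injective, since $\mathsf b$ is fresh. The following is Lemma~2.7 of~\cite{J}, which is deduced there from logical reflection.

\begin{lemma}\label{lem:free}
From a HoRS $\G$ one can compute a HoRS $\G^\circ$ that generates the conversion of $\sem\G$.
\end{lemma}
\begin{proof}
\emph{The test.}
Take $A=\{\dv,\cv\}$, with every $f_A$ constantly $\cv$. Sending divergent terms to $\dv$ and convergent terms to $\cv$ is an evaluation. The two parts of Lemma~\ref{lem:key} thus give, for closed ground $e$,
\begin{equation}\label{eq:test}
e\text{ diverges}\iff\dv\in|e| .
\end{equation}
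Each $M_\sigma$ is now finite and can be listed, so $\gamma$ is computed by iterating $T$ from the top valuation.

\emph{The scheme.}
Following Haddad~\cite[Section~4.2]{H}, we make one copy of each symbol for each possible tuple of meanings of its arguments. For $\sigma=\sigma_1\to\dots\to\sigma_n\to\iota$, fix an enumeration of the finite set $Q_\sigma=M_{\sigma_1}\times\dots\times M_{\sigma_n}$; the set $Q_\iota$ contains just the empty tuple $()$. Define
\[
\iota^\circ=\iota,\qquad
(\tau\to\sigma)^\circ=\underbrace{\tau^\circ\to\dots\to\tau^\circ}_{\text{one for each element of }Q_\tau}\to\sigma^\circ .
\]
For each nonterminal or variable $z:\sigma$ and each $\bar q\in Q_\sigma$, take a new symbol $z_{\bar q}:\sigma^\circ$ of the same kind. The sorts of terminals are unchanged, and we put $f_{\bar q}=f$.

Let $\theta$ be an environment with valuation $\gamma$. For $e:\sigma$ and $\bar q\in Q_\sigma$ define a term $e^\theta_{\bar q}:\sigma^\circ$ by
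\[
z^\theta_{\bar q}=z_{\bar q}\quad\text{for every symbol }z,\qquad\qquad
(e\,u)^\theta_{\bar q}=e^\theta_{(|u|_\theta,\bar q)}\ \all{u^\theta},
\]
where, for $u:\tau$, the list $\all{u^\theta}$ consists of all $u^\theta_{\bar p}$ with $\bar p\in Q_\tau$, in order. We drop $\theta$ for symbols and closed terms, where it plays no role. The scheme $\G^\circ$ has start symbol $S_{()}$, a new nonterminal $B:\iota$ with rule $B=\mathsf b\,B$, and the rules
\[
F_{\bar q}=\lambda\all{x_1}\dots\all{x_n}.\
\begin{cases}
B&\text{if }\dv\in\gamma(R_F)\cdot\bar q,\\
(e_F)^{(\gamma,\bar q)}_{()}&\text{otherwise.}
\end{cases}
\]

\emph{The simulation.}
For closed ground $e$ write $e^\circ=e_{()}$. By definition,
\[
(f\,\bar u)^\circ=f\,u_1^\circ\dots u_k^\circ,\qquad
(F\,\bar u)^\circ=F_{|\bar u|}\,\all{u_1}\dots\all{u_n}.
\]
The translation also commutes with substitution of closed terms:
\[
(c[\bar u/\bar x])_{\bar q}=c^{(\gamma,|\bar u|)}_{\bar q}\,
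\bigl[\all{u_1}/\all{x_1},\dots,\all{u_n}/\all{x_n}\bigr].
\]
This follows by induction on $c$. It is immediate for symbols, and for an application the indices on the two sides agree by~\eqref{eq:subst}.

Let $e=F\,\bar u\step e'$. Since $|e|=\gamma(R_F)\cdot|\bar u|$, by~\eqref{eq:test} the rule for $F_{|\bar u|}$ uses its first case exactly when $e$ diverges. So $e^\circ\step B$ if $e$ diverges, and $e^\circ\step(e')^\circ$ if $e$ converges. Consequently a divergent $e$ has $\sem{e^\circ}=\mathsf b^\omega$, while $e\step^* f\,u_1\dots u_k$ implies $e^\circ\step^* f\,u_1^\circ\dots u_k^\circ$. By induction on depth, $\sem{e^\circ}$ is the conversion of $\sem e$. Now take $e=S$.
\end{proof}

\subsection{The reduction}

Let $\G_1,\G_2$ be HoRS; by taking a union we may assume that they share an alphabet. Form $\G_1^\circ$ and $\G_2^\circ$ with the same $\mathsf b$, with disjoint nonterminals, and with start symbols $S_1,S_2$. As in~\cite[Section~4.2]{J}, let $\mathcal P_1$ and $\mathcal P_0$ be the coinductive problems over the tree algebra for $\Sigma\cup\{\mathsf b\}$ with program $P_{\G_1^\circ}\cup P_{\G_2^\circ}$ and respective goals
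\[
\exists r_1r_2.\ R_{S_1}\,r_1\wedge R_{S_2}\,r_2\wedge r_1=r_2,
\qquad
\exists r_1r_2.\ R_{S_1}\,r_1\wedge R_{S_2}\,r_2\wedge r_1\ne r_2 .
\]

\begin{theorem}\label{thm:reduction}
The problems $\mathcal P_1,\mathcal P_0$ are computable from $\G_1,\G_2$. The first is solvable if and only if $\sem{\G_1}=\sem{\G_2}$, and the second if and only if $\sem{\G_1}\ne\sem{\G_2}$. Hence HoRS equivalence is decidable if these problems lie in a fragment of coinductive HoCHC over Maher's theory for which solvability is semi-decidable.
\end{theorem}
\begin{proof}
Computability is Lemma~\ref{lem:free}. The two programs share no relational variable, so the greatest model of their union is the pair of their greatest models. By Theorem~\ref{thm:correct}, it makes $R_{S_i}$ true of exactly one tree, the conversion of $\sem{\G_i}$. Both equivalences follow because conversion is injective. Exactly one of the two problems is solvable, so running a semi-decision procedure on both in parallel decides equivalence.
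\end{proof}

The last sentence of Theorem~\ref{thm:reduction} is Theorem~4.1 of~\cite{J}.

\section{Conclusion and related work}\label{sec:rel}

\paragraph{The original proof.}
Parts (a) and (b) of Lemma~\ref{lem:key} take the place of the inclusion and nonemptiness arguments in Appendix~A of~\cite{J}. They also avoid its passage to the limit, which is delicate. Nonemptiness of the limit \cite[Lemma~3.4]{J} is only sketched there. Moreover, \cite[Lemma~3.3]{J} states that lifted terms preserve meets of all descending chains of valuations, and this fails in that generality. Take nonterminals $F:\iota\to\iota$ and $S:\iota$, a unary terminal $\mathsf a$, and
\[
\beta_n(R_F)=\top,\qquad \beta_n(R_S)=\{\mathsf a^m\bot\mid m\ge n\}.
\]
Then $\lift{F\,S}$ holds of every tree under each $\beta_n$, and of no tree under their meet. Theorem~\ref{thm:correct} shows that the main result of~\cite{J} is unaffected.

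\paragraph{Semantics of recursion schemes.}
The operation $p\cdot q$ chooses a ground argument before the call, as in the classical inside-out semantics of tree grammars~\cite{ES}. The map $g$ adapts the canonical semantics that Aehlig~\cite[Section~8]{A} used to prove completeness of a finite semantics for infinite runs of automata. Here it is applied to Jochems's relational encoding, over an algebra that need not be finite.

\paragraph{Eliminating divergence.}
Broadbent et al.~\cite[Section~8.1]{BCOS} eliminate divergence by reflection. It is also known that finite models suffice: Salvati and Walukiewicz~\cite{SW} detect divergence in a finite model and show how a term can be made to track its own meaning. The copying in Lemma~\ref{lem:free} is Haddad's self-correcting scheme~\cite{H}, devised to compare evaluation strategies. What we add is that the encoding supplies the finite model, so that no separate semantic argument is needed for this step.

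\paragraph{HoRS equivalence and semi-decidability of coinductive HoCHC.}
HoRS equivalence was open when~\cite{J} appeared. A recent preprint of Xiao and Sun~\cite[Theorem~1.1]{XS} shows that it is undecidable. None of our proofs uses that result. Given it, Theorem~\ref{thm:reduction} applies in the other direction: solvability is not semi-decidable in any fragment containing all the problems $\mathcal P_0$ and $\mathcal P_1$.

\appendix

\section{Agreement with the denotational semantics}\label{app}

In~\cite{J} the generated tree is defined as follows. The domain $\hh\iota$ is the set of trees under $\sqsubseteq$, arrow sorts denote continuous functions, and terminals denote constructors. By Kleene's theorem the rules have a least solution $\alpha=\bigsqcup_n\alpha_n$, where $\alpha_0=\bot$ and $\alpha_{n+1}(F)\,\bar d=\hh{e_F}(\alpha_n,\bar d)$. The generated tree is $\alpha(S)$. That this equals $\sem S$ is an instance of computational adequacy, which goes back to Plotkin~\cite{P}. We include the usual argument.

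\begin{lemma}
For every closed ground term $e$, we have $\hh e(\alpha)=\sem e$.
\end{lemma}
\begin{proof}
Write $h(e)=\hh e(\alpha)$. For $d\in\hh\sigma$ and closed $s:\sigma$, define $d\prec s$ by induction on $\sigma$: for all full argument lists with $d_i\prec u_i$, if $d\,\bar d\ne\bot$ then $s\,\bar u$ converges. This relation is preserved by application, and it relates each constructor to its terminal.

We claim that $\alpha_n(F)\prec F$ for all $n$ and $F$. This is trivial for $n=0$. If it holds for $n$ and $d_i\prec u_i$, then preservation by application gives $\alpha_{n+1}(F)\,\bar d\prec e_F[\bar u/\bar x]$. The term $F\,\bar u$ converges whenever this reduct does, so the claim holds for $n+1$.

If $\alpha(F)\,\bar d\ne\bot$, then $\alpha_n(F)\,\bar d\ne\bot$ for some $n$. Hence $\alpha(F)\prec F$, and so $h(e)\prec e$. In particular, $h(e)=\bot$ if $e$ diverges. If instead $e\step^* f\,u_1\dots u_k$, then $h(e)=f\,h(u_1)\dots h(u_k)$, because $\alpha$ solves the rules. These are the equations defining $\sem e$, so $h(e)=\sem e$ by induction on depth.
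\end{proof}

\end{document}
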